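# A Third Out of Step: Displaced Hadamard Patterns Recover Haar-Sparse Signals from Fewer Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard and Haar bases are built on the same dyadic grid, which makes their product block diagonal. We ask whether this alignment helps or hinders compressive sampling. For a signal of side length $N$ with $K$ nonzero Haar coefficients at unknown scales, we show that exact recovery takes $\Theta(LK\log N)$ Hadamard measurements. The overhead $L$ is $\log N$, $\log N$ and $\log^2N$ for the 1-D, 2-D isotropic and 2-D anisotropic Haar bases. If all patterns are cyclically displaced by a third of the field of view, these overheads become $\log\log N$, $1$ and $(\log\log N)^2$ (for $K\ge\log N$). No displacement does better in order, and the decoder runs in polynomial time. We also give a guarantee for all sparse signals at once, and a stable and robust version whose noise amplification is optimal.

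*Keywords: Hadamard transform, Haar wavelet, compressive sensing, sample complexity, one-third trick.*

## 1 Introduction

A single pixel camera records inner products between a scene and a list of binary patterns, often rows of a Hadamard matrix. Moshtaghpour, Bioucas-Dias and Jacques [1] analyzed this model for scenes that are sparse in a Haar basis. Their analysis rests on an exact identity: the Hadamard rows split into bands, and each band sees one Haar scale and no other.

This decoupling has a cost. If we only know that the signal has $K$ nonzero coefficients, all of them may lie at one scale, so every band must be sampled for sparsity $K$. The number of bands then multiplies the sample complexity. It appears in [1] as the sum of the squared local coherences, which equals $\log N+1$, $3\log N+1$ or $(\log N+1)^2$, depending on the Haar basis.

The identity holds because the two bases share a grid, and this is a choice: a light modulator can display the same patterns translated. We therefore ask: *which position of the Hadamard patterns relative to the Haar grid requires the fewest measurements?*

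Perfect alignment turns out to be far from optimal. When the grids are displaced, a signal can hide from the $a$ finest bands only by spending about $a$ Haar coefficients on each of its jumps. The next band then needs to be sampled for sparsity $K/a$ rather than $K$, and a harmonic sum replaces the number of bands.

### 1.1 Related Works

**Hadamard-wavelet systems:** The block structure of the 1-D system goes back to Fino [2]; see also [3]. The guarantees of [1] combine it with the variable density framework of Krahmer and Ward [4] and the multilevel framework of Adcock et al. [5]. Later work covers uniform recovery in levels, other wavelets and total variation [6–9]. Multilevel schemes avoid paying for the number of bands when the sparsity of each scale is known in advance. We assume no such knowledge.

**A single Hadamard block:** Haviv and Regev [10] proved that $O(k\log^2k\log n)$ random rows of an $n\times n$ Hadamard matrix satisfy the Restricted Isometry Property (RIP). Burstein, Iosevich and Krause [11] recently reduced this to $O(k\log(2k)\log(2en/k))$, matching the lower bound of [12] for random rows in the range where that bound applies. For a fixed sparse vector, $O(k\log n)$ rows suffice by hashing [14–16]. Applied band by band, these results give the best Hadamard-Haar guarantees that we know, and all of them pay for the number of bands. Our lower bound for one block adapts the affine subspace argument of [13, Thm. 3.7].

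**Translated and modified patterns:** Pairing a dyadic grid with its translate by one third is a classical device of harmonic analysis [17]. Translations also underlie cycle spinning [18] and microscanning [19], where they reduce artifacts and noise. Our decoder borrows the successive majority votes of Reed's algorithm [20]. Coherence can also be removed by replacing the Hadamard rows with modulated patterns [21] or noiselets [22], at the cost of their multiresolution structure. We keep the rows, and we know of no earlier work on how their position affects the sample complexity.

### 1.2 Our Contributions

Let $\lambda:=\log(2\min\{K,\log N\})$, so that $\lambda\asymp\log\log N$ when $K\ge\log N$.

| Haar basis | Aligned overhead $L^0$ | Displaced overhead $L^*$ |
|---|---|---|
| 1-D | $\log N$ | $\lambda$ |
| 2-D isotropic | $\log N$ | $1$ |
| 2-D anisotropic | $\log^2N$ | $\lambda^2$ |

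*Table 1: Exact recovery of a fixed $K$-sparse signal takes $\Theta(LK\log N)$ measurements.*

- We prove all six entries of Table 1, with lower bounds valid for every non-adaptive choice of rows and every decoder. The last column is optimal among all displacements (Thm. 1).
- For the 1-D and anisotropic bases, we characterize the sets of rows that determine all $K$-sparse signals, up to a constant factor in $K$. For all three bases, the best uniform guarantee improves by the factor $L^0/L^*$ (Thm. 2).
- In dimension $d$, we obtain optimal robustness to noise with overhead $(\log\log N)^{d+1}$. The stability constant for compressible signals is then $N^{o(1)}$ (Thm. 3). For the 1-D and anisotropic bases, we show that such a trade-off between stability and overhead is unavoidable (Prop. 3).

### 1.3 Paper Organization

Sec. 2 collects three facts about one Hadamard block. Sec. 3 defines the displaced systems and states our results. The proofs are in Sec. 4, and Sec. 5 discusses what remains open.

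### 1.4 Notations

Throughout, $N=2^r$ with $r\ge16$, $d\in\{1,2\}$, and $K$ is an integer with $1\le K\le N^{d/2}$. Signals are real vectors indexed by $\mathbb Z_N^d$. Logarithms are in base 2, and $[n]:=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\sigma_k(\cdot)_1$ for the $\ell_1$ error of best $k$-term approximation. The operator $P_\Omega$ selects the rows in a set or multiset $\Omega$. Constants $C,C_1,\dots$ and those implied by $\lesssim$ and $\asymp$ are absolute. Multi-indices $\alpha=(a_i)_{i\le d}$ are compared entrywise, and $|\alpha|:=\sum_ia_i$.

## 2 Compressed Sensing for One Hadamard Block

Let $H_\rho$ be the orthogonal matrix with entries $2^{-\rho/2}(-1)^{\langle\omega,u\rangle}$, $\omega,u\in\mathbb F_2^\rho$, where $2^\rho\le N^d$.

**Fixed vectors:** The first lemma is the Count-Sketch argument [14], implemented with Hadamard rows as in [15, 16].

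**Lemma 1.** *For every integer $k\ge1$, there is a random set of $O(k\log N)$ rows of $H_\rho$ from which any fixed $k$-sparse vector is recovered in polynomial time, with probability at least $1-N^{-2}$.*

*Proof.* Let $\kappa=\lceil\log 4k\rceil$, draw $S\in\mathbb F_2^{\kappa\times\rho}$ uniformly, and measure the rows $S^\top w$, $w\in\mathbb F_2^\kappa$. A Hadamard transform in $w$ gives the sums of the vector $c$ over the fibers of $S$. The sum over the fiber of $u$ equals $c(u)$ unless that fiber contains another point of the support, which has probability at most $1/4$. Repeat $\lceil32\ln N\rceil$ times and take the majority value. By Hoeffding's inequality, each entry is wrong with probability at most $N^{-4}$. ∎

**All vectors:** By [11, Thms. 1.4 and 1.6], a uniformly random set of $m$ rows of an $n\times n$ Hadamard matrix, suitably normalized, has the RIP of order $k$ with constant $1/8$ with probability $1-O(1/n)$, provided $Ck\log(2k)\log(2en/k)\le m\le n/2$. When this range is empty or $n$ is bounded, we take all rows. The recovery theorem [23, Thm. 6.12] then gives the following.

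**Lemma 2 (from [11, 23]).** *For every integer $k\ge1$, there is a set $\Omega$ of $m\lesssim k\log(2k)\log N$ rows of $H_\rho$ with the following property. Put $U=\sqrt{2^\rho/m}\,P_\Omega H_\rho$. If $\|Uv-z\|\le\eta$ and $\hat v$ minimizes $\|\cdot\|_1$ subject to $\|U\hat v-z\|\le\eta$, then*
$$\|\hat v-v\|_1\lesssim\sigma_k(v)_1+\sqrt k\,\eta,\qquad \|\hat v-v\|\lesssim\sigma_k(v)_1/\sqrt k+\eta .$$

Repeating every row equally often preserves the RIP, and hence these bounds. Using [10] in place of [11] would cost one more factor $\log(2K)$ in Thms. 2 and 3. Thm. 1 uses neither result.

**A lower bound:** The hard vectors are signed indicators of affine subspaces, which we call *combs*.

**Lemma 3.** *Let $k=2^\kappa$ with $0\le\kappa<\rho$. There is a random vector $c$ whose support consists of $k$ points, each uniform on $\mathbb F_2^\rho$, with the following property. If a random set $\Omega$ is independent of $c$, and a decoder recovers $c$ from $P_\Omega H_\rho c$ with probability at least $1/2$, then $\mathbb E|\Omega|\ge k(\rho-\kappa-1)/6$.*

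*Proof.* Let $V\subset\mathbb F_2^\rho$ be the graph of a uniform affine map $\mathbb F_2^{\rho-\kappa}\to\mathbb F_2^\kappa$. Define $c$ by $(H_\rho c)(\omega)=(-1)^{\langle\omega,u\rangle+\tau}\mathbf 1_V(\omega)$, with $u$ and $\tau\in\mathbb F_2$ uniform. The support of $c$ is $u+(V-V)^\perp$, as required.

The vector $c$ is uniform on a set of $2^{(\kappa+1)(\rho-\kappa+1)}$ elements. Each measurement lies in $\{0,\pm1\}$ and is nonzero with probability $1/k$, so its entropy is at most $(\kappa+\log e+1)/k\le3(\kappa+1)/k$. Fano's inequality gives
$$\tfrac12(\kappa+1)(\rho-\kappa+1)-1\le3(\kappa+1)\,\mathbb E|\Omega|/k,$$
which implies the claim. ∎

## 3 The Displaced Hadamard-Haar Problem

### 3.1 Haar and Hadamard Bases

**Haar bases:** We count scales from the finest one. For a *depth* $a\in[r]$, let $\mathcal P_a$ be the set of odd multiples of $2^{a-1}$ in $\mathbb Z_N$. For $p\in\mathcal P_a$, the Haar vector $h_p$ is supported on $I_p:=\{p-2^{a-1},\dots,p+2^{a-1}-1\}$. It equals $2^{-a/2}$ on the left half of $I_p$ and $-2^{-a/2}$ on the right half. Depth $r+1$ holds the constant vector $h_0=N^{-1/2}\mathbf 1$, and $\mathcal P_{r+1}:=\{0\}$.

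The 1-D basis is $\{h_p\}$, and the anisotropic basis is $\{h_p\otimes h_q\}$. The isotropic basis consists of the constant image and, for $p,q$ of equal depth $a\le r$, the images $h_p\otimes h_q$, $|h_p|\otimes h_q$ and $h_p\otimes|h_q|$.

**Bands:** Put $B_ax:=(\langle h_p,x\rangle)_{p\in\mathcal P_a}$, and $B_\alpha:=\bigotimes_iB_{a_i}$ for $\alpha\in[r+1]^d$. The matrix $B_\alpha$ has $n_\alpha=2^{\rho_\alpha}\le4N^d2^{-|\alpha|}$ rows. Let $\Phi$ be the orthonormal Hadamard basis in dimension $d$. By [1, Props. 1 and 2(i)], its elements split into *bands* $\mathcal T_\alpha$ such that, after ordering,
$$P_{\mathcal T_\alpha}\Phi^\top=H_{\rho_\alpha}B_\alpha. \tag{1}$$
We use these bands for the isotropic basis too. We order them by $\max\alpha$, then by $|\alpha|$, breaking the remaining ties arbitrarily. We also set
$$\pi_\alpha:=\prod_{i:\,a_i\le r}a_i .$$

**Displacement:** For $s\in\mathbb Z_N^d$, let $\Psi_s$ be one of the three Haar bases with every element, or *atom*, cyclically translated by $s$. Translating the patterns by $-s$ is equivalent to translating the signal by $s$. We therefore keep $\Phi$ fixed and call $x$ *$K$-sparse* if $\|\Psi_s^\top x\|_0\le K$. The aligned system is $s=0$.

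The *one-third displacement* $s^*$ has all coordinates equal to the solution $s_0$ of $3s_0\equiv1\pmod N$. Thus $s_0$ is within one pixel of $\pm N/3$.

### 3.2 Main Results

The first proposition says that a vector seen by one band only is still fairly sparse after any displacement. It drives the lower bounds.

**Proposition 1.** *Let $s$ be arbitrary, and let $h$ be a uniformly random row of $B_\alpha$. Then $\mathbb E\|\Psi_s^\top h\|_0\le6^d\pi_\alpha$. This holds for every $\alpha$ in the 1-D and anisotropic cases, and for $\alpha=(1,1)$ in the isotropic case.*

*Proof.* See Sec. 4.1.

The upper bounds come from predicting each band from earlier ones. A *ballot of weight $\gamma$* for band $\alpha$ is a random linear map, uniform on an explicit list of polynomial size, of the form
$$F=B_\alpha+\sum_{\beta\text{ earlier than }\alpha}G_\beta B_\beta,\qquad\text{with }\ \mathbb E\|F\psi\|_0\le\gamma\ \text{ for every atom }\psi\text{ of }\Psi_{s^*}.$$
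Given vectors $c=(c_\beta)$, let $\operatorname{Pred}_\alpha(c)$ be the entrywise (lower) median of $-\sum_\beta G_\beta c_\beta$ over the list. It depends only on earlier bands.

**Proposition 2.** *Let $s=s^*$.*

*(i) Let $A\le\alpha$ be a multi-index with $A_i=r+1$ whenever $a_i=r+1$. For each of the three bases, band $\alpha$ has a ballot of weight $30^d/\prod_i(a_i-A_i+1)$ that uses only bands $\beta$ with $A\le\beta\le\alpha$. Each $G_\beta$ is bounded entrywise in modulus by a non-random matrix having one nonzero entry per column, equal to $2^{(|\alpha|-|\beta|)/2}$.*

*(ii) For the isotropic basis, every band has a ballot of weight $24\cdot2^{-\max\alpha/2}$, apart from eight bands that have ballots of weight 9.*

*Proof.* See Secs. 4.2 and 4.3.

Let $\gamma_\alpha$ be the weight in (ii) for the isotropic basis. For the other two bases, let $\gamma_\alpha:=30^d/\pi_\alpha$, which is the weight in (i) for the smallest admissible $A$.

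We now state the main result. Let $M_s(K)$ be the least $M$ for which there are a random set $\Omega$ of at most $M$ Hadamard rows and a decoder that recover each fixed $K$-sparse signal from $P_\Omega\Phi^\top x$ with probability at least $2/3$.

**Theorem 1 (Non-uniform recovery).** *For each of the three bases, with $L^0$ and $L^*$ as in Table 1,*
$$M_0(K)\asymp L^0K\log N,\qquad M_{s^*}(K)\asymp\min_sM_s(K)\asymp L^*K\log N .$$
*The upper bounds are attained in polynomial time, with probability at least $1-1/N$.*

*Proof.* See Sec. 4.4.

In particular, with displaced patterns, an image that is sparse in the isotropic Haar basis costs only $O(K\log N)$ measurements, the same order as an image that is sparse in the pixel basis.

For uniform recovery, say that $\Omega$ *resolves $k$ in band $\alpha$* if the rows of $H_{\rho_\alpha}$ selected by $\Omega\cap\mathcal T_\alpha$ distinguish all vectors with at most $k$ nonzero entries. When $s=0$, (1) shows that the 1-D and anisotropic systems need $K$ to be resolved in every band.

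**Theorem 2 (Uniform recovery).**

*(i) For any $s$, if $\Omega$ determines all $K$-sparse signals, then it resolves $K/(6^d\pi_\alpha)$ in every band covered by Prop. 1.*

*(ii) For $s=s^*$, if $\Omega$ resolves $2\gamma_\alpha K$ in every band, then it determines all $K$-sparse signals.*

*(iii) For $s=s^*$, there is a set of $O(L^*K\log(2K)\log N)$ rows from which all $K$-sparse signals are recovered in polynomial time.*

*Proof.* See Sec. 4.5.

For the 1-D and anisotropic bases, conditions (i) and (ii) agree up to a constant factor in $K$. Applying Lemma 2 to each block of the aligned system gives (iii) with $L^0$ in place of $L^*$. By Thm. 1, the bound in (iii) is of smaller order than that of *every* aligned design whenever $L^*\log(2K)=o(L^0)$. For the anisotropic basis, this holds for all $K$.

**Remark 1.** For fixed failure probability, the uniform bounds printed in [1, Thm. 3] are of order $L^0K$, which is below the lower bound in Thm. 1. The polylogarithmic factors of the underlying theorem of [4] have to be reinstated there.

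We next allow noise and approximate sparsity. As in [1], rows may be repeated.

**Theorem 3 (Stable and robust recovery).** *Let $s=s^*$ and $K\ge r^d$, and let $T\le r$ be a power of two. For each of the three bases, there are a multiset $\Omega$ of*
$$M\lesssim\big(\log r+(r/T)^d\big)\log^d(2T)\cdot K\log(2K)\log N$$
*rows and a polynomial-time decoder with the following property. For every signal $x$, given $\varepsilon$ and $y=P_\Omega\Phi^\top x+e$ with $\|e\|\le\varepsilon$, the decoder returns $\hat x$ with*
$$\|x-\hat x\|\le\Gamma\,\frac{\sigma_K(\Psi_s^\top x)_1}{\sqrt K}+\Gamma'\varepsilon, \tag{2}$$
*where $\Gamma=C^T$ and $\Gamma'=C\sqrt{N^d/M}$. In particular, $T\asymp r/(\log r)^{1/d}$ gives $\Gamma=N^{o(1)}$ and $M\lesssim(\log\log N)^{d+1}K\log(2K)\log N$.*

*Proof.* See Sec. 4.6.

The last proposition shows that $\Gamma'$ is optimal, and that the term $(r/T)^d$ is needed for the 1-D and anisotropic bases.

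**Proposition 3.** *Let $s$ be arbitrary and $K\ge r^d$. Suppose that $M$ Hadamard rows and some decoder satisfy (2) for all $x$, $e$ and $\varepsilon\ge\|e\|$, with $\Gamma\ge2$. Then $\Gamma'\ge\sqrt{N^d/M}$. For the 1-D and anisotropic bases, moreover,*
$$M\gtrsim(\log N/\log\Gamma)^d\,K\log N .$$

*Proof.* See Sec. 4.7.

For these two bases and bounded $\Gamma$, the lower bound is back at $L^0K\log N$. The gain from displacement therefore cannot be obtained from a guarantee with a constant $\Gamma$, such as those of [1, 4].

## 4 Proofs

We start with two auxiliary lemmas. A *profile of scale $j\in[r]$* is a translate of $h_p$ or $|h_p|$, $p\in\mathcal P_j$, by the relevant coordinate $s_i$ of $s$. Every atom of $\Psi_s$ is a tensor product of $d$ profiles, and in the isotropic basis the two scales are equal. A *breakpoint* of $\phi$ is a point $z$ with $\phi(z-1)\ne\phi(z)$. A profile of scale $j$ has at most three breakpoints, all in $s_i+2^{j-1}\mathbb Z$.

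**Lemma 4.** *(a) For any $s$, any profile $\phi$ of scale $j$ and any $a\in[r+1]$, the vector $B_a\phi$ has at most three nonzero entries, each of modulus at most $2\cdot2^{-|a-j|/2}$. The same holds with the two grids exchanged. In particular, $\sum_\alpha\|B_\alpha\psi\|_1\lesssim1$ for every atom $\psi$.*

*(b) For $i\in[r]$, every integer $u\equiv s_0\pmod{2^i}$ satisfies $|u|\ge2^i/4$.*

*Proof.* (a) For $a\le r$, the product $\langle h_p,\phi\rangle$ vanishes unless $I_p$ has a breakpoint of $\phi$ in its interior. The intervals $I_p$ of one depth are disjoint, so this happens at most three times. The supports overlap in at most $2^{\min(a,j)}$ points, which gives the size bound. For $a=r+1$, the single entry is at most $2^{(j-r)/2}$ in modulus.

(b) The integer $3u-1$ is a nonzero multiple of $2^i$, and $u$ is odd. Hence $4|u|\ge|3u-1|\ge2^i$. ∎

**Lemma 5.** *If $x$ is $K$-sparse and $c_\beta=B_\beta x$, then a ballot of weight $\gamma$ satisfies $\|c_\alpha-\operatorname{Pred}_\alpha(c)\|_0\le2\gamma K$.*

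*Proof.* We have $-\sum_\beta G_\beta c_\beta=c_\alpha-Fx$. The median is therefore correct at every entry $p$ with $\mathbb P(Fx(p)\ne0)<1/2$. The number of other entries is at most $2\,\mathbb E\|Fx\|_0\le2\gamma K$. ∎

### 4.1 Proof of Prop. 1

Let $d=1$. For $a=r+1$, the vector $h$ is itself an atom, so assume $a\le r$. By Lemma 4(a), the atoms of depths $j\le a$ contribute at most $3a$ nonzero coefficients. For $a<j\le r$, each of the $2^{r-j}$ atoms of depth $j$ is non-orthogonal to at most three of the $2^{r-a}$ rows of $B_a$. These depths contribute at most $\sum_{j>a}3\cdot2^{a-j}\le3$ on average. The constant atom contributes nothing, so the total is at most $6a$.

The anisotropic case follows by taking products. In the isotropic case, each of the $N^2$ atoms is non-orthogonal to at most 9 of the $N^2/4$ rows of $B_{(1,1)}$, so the average is at most 36. ∎

### 4.2 Proof of Prop. 2(i)

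Let $d=1$. If $a=A$, take $F=B_a$, which has weight 3 by Lemma 4(a). Now let $A<a\le r$. Write $\bar x$ for the signal obtained by averaging $x$ over the untranslated dyadic intervals of length $2^{A-1}$. For $0\le u<2^{a-1}$, define
$$F_{a,u}\,x(p):=2^{a/2-1}\big(\bar x(p-1-u)-\bar x(p+u)\big),\qquad p\in\mathcal P_a. \tag{3}$$

We evaluate this functional on the vectors $h_q$. It equals 1 on $h_p$. It vanishes on every other $h_q$ of depth at least $a$, since these are constant on $I_p$. It also vanishes on depths below $A$, for which $\bar h_q=0$. If $q$ has depth $b$ with $A\le b<a$, its value is at most $2^{(a-b)/2}$ in modulus, and is zero unless $I_q\subset I_p$. Hence
$$F_{a,u}=B_a+\sum_{A\le b<a}G_bB_b,$$
with the required bound on $G_b$.

Our ballot is $F_{a,2^i}$, with $i$ uniform in $\{A-1,\dots,a-2\}$. Fix a profile $\phi$ of scale $j$. We claim that $F_{a,2^i}\phi(p)\ne0$ for at most 15 pairs $(p,i)$.

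The functional reads only pixels $p+v$ and $p-1-v$ with $2^i\le v<2^{i+1}$. A nonzero value thus requires both of the following:

1. $\phi$ has a breakpoint $z$ with $|z-p|<2^{i+1}$;
2. the support of $\phi$ contains one of these pixels.

By condition 1, $z$ is interior to $I_p$, which leaves at most three points $p$. Fix one of them, and put $\nu=\min(a,j)$. Since $z-p\equiv s_0\pmod{2^{\nu-1}}$, Lemma 4(b) gives $i\ge\nu-3$ (this is trivial if $\nu=1$). So at most three values $i<\nu$ occur.

If $i\ge\nu$, then $\nu=j$. The number $v+\frac12$ is the cyclic distance from the pixel to $p-\frac12$, and it varies by less than $2^j$ over the support of $\phi$. Condition 2 therefore holds for at most two values $i\ge j$.

This proves the claim, so $\mathbb E\|F\phi\|_0\le15/(a-A)\le30/(a-A+1)$.

For $d=2$, take the tensor product of two independent such maps. Every atom of either basis is a product of two profiles, so the weights multiply, as do the bounds on the matrices $G$. ∎

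### 4.3 Proof of Prop. 2(ii)

We use (3) with $A=1$, so that $\bar x=x$. We also put $F_{r+1,u}\,x:=\sqrt N\,x(u)$ for $0\le u<N$, which equals $B_{r+1}x$ plus terms of smaller depth. Two facts hold for a profile $\phi$ of scale $j$.

- **(F1)** If $u$ is uniform in $[0,2^{a-1})$, then $\mathbb E\|F_{a,u}\phi\|_0\le2^{j-a+1}$. Indeed, each pixel is read for exactly one pair $(p,u)$.
- **(F2)** If $2\le a\le r$, then $F_{a,0}\phi=0$ unless $j=1$, in which case $\|F_{a,0}\phi\|_0\le1$. Indeed, this map records jumps at even points. As $s_0$ is odd, only the midpoint of a profile of scale 1 can be an even breakpoint.

Let $\psi=\phi_1\otimes\phi_2$ be an isotropic atom, with both profiles of scale $j$. By symmetry, assume $a_1\le a_2=:b$.

**Case $2\le a_1\le r$.** Take $F=F_{a_1,0}\otimes F_{b,u}$ with $u$ uniform. It uses only bands $\beta\le\alpha$. By (F2) and (F1), its weight is at most $4\cdot2^{-b}$.

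**Case $a_1=1$ and $4\le b\le r$.** Put $w=2^{\lfloor b/2\rfloor}\ge4$ and $\mathcal Z=s_0+w\mathbb Z\subset\mathcal P_1$. Define $Dx(p):=2^{-1/2}(x(p-1)-x(p))$ for all $p\in\mathbb Z_N$, so that $B_1$ is the restriction of $D$ to odd $p$. Let $Y_u:=D\otimes F_{b,u}$. Draw integers $u\in[0,2^{b-1})$ and $v\in[0,w/4)$ uniformly and independently, and set
$$Fx(p,q):=Y_ux(p,q)+\mathbf 1_{\mathcal Z}(p)\sum_{|p'-p|\le v}(Y_0-Y_u)x(p',q),\qquad(p,q)\in\mathcal P_1\times\mathcal P_b .$$

We first check the form of $F$. The first term is $B_{(1,b)}x$ plus terms from bands $(1,b')$ with $b'<b$. In the sum, $F_{b,0}-F_{b,u}$ involves only depths below $b$. By Lemma 4(b), no $p'$ in the sum is a multiple of $w$, so the jump at $p'$ involves only depths at most $\log w<b$. Thus $F$ uses only earlier bands.

We now bound its weight. For $p\in\mathcal Z$, the sum of the terms $Y_0$ telescopes:
$$F\psi(p,q)=2^{-1/2}\big(\phi_1(p-1-v)-\phi_1(p+v)\big)F_{b,0}\phi_2(q)-\sum_{0<|p'-p|\le v}Y_u\psi(p',q).$$
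By (F2), the first term vanishes unless $j=1$, and then it involves at most one $q$. Each of the two pixels in the support of $\phi_1$ is read for at most one pair $(p,v)$. This term therefore accounts for at most $8/w$ nonzero entries on average.

Every other term in $F\psi$, including the entries with $p\notin\mathcal Z$, has the form $Y_u\psi(p',q)$ with $p'\notin\mathcal Z$. Each such term enters at most two entries. It is nonzero only if $p'$ is a breakpoint of $\phi_1$ outside $\mathcal Z$, which forces $2^j\le w$. By (F1), these terms account for at most $2\cdot3\cdot w2^{1-b}$ entries on average. The weight is thus at most
$$8/w+12w2^{-b}\le24\cdot2^{-b/2}.$$

**Remaining bands.** These are $(r+1,r+1)$, and $(1,b)$ or $(b,1)$ with $b\in\{1,2,3,r+1\}$, eight in all. For them, $F=B_\alpha$ has weight 9 by Lemma 4(a). ∎

### 4.4 Proof of Thm. 1

**Upper bound for $s^*$.** Put $k_\alpha=\lfloor2\gamma_\alpha K\rfloor$. We first show that
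$$\sum_\alpha k_\alpha\lesssim L^*K. \tag{4}$$
For the isotropic basis, $\sum_\alpha\gamma_\alpha\le72+\sum_b48\,b\,2^{-b/2}\lesssim1$. For the other bases, $k_\alpha=0$ unless $\pi_\alpha\le1800K$, so
$$\sum_\alpha k_\alpha\lesssim K\Big(1+\sum_{a\le\min(r,1800K)}\frac1a\Big)^d\lesssim K\lambda^d .$$

In band $\alpha$, draw the rows of Lemma 1 for sparsity $k_\alpha$, and draw none if $k_\alpha=0$. By (4), this takes $O(L^*K\log N)$ rows.

The decoder treats the bands in order. Suppose that it has found $c_\beta=B_\beta x$ for all earlier bands. It computes $\operatorname{Pred}_\alpha(c)$ and, by (1), obtains the measurements of $c_\alpha-\operatorname{Pred}_\alpha(c)$ by subtraction. This vector is $k_\alpha$-sparse by Lemma 5, so Lemma 1 recovers it, and hence $c_\alpha$.

The vectors $c_\alpha-\operatorname{Pred}_\alpha(c)$ depend on $x$ but not on the rows. A union bound therefore limits the failure probability to $(r+1)^2N^{-2}\le1/N$. Finally, $x=\sum_\alpha B_\alpha^\top c_\alpha$.

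**Upper bound for $s=0$.** The matrix $\Phi^\top\Psi_0$ is block diagonal with $r+1$, $3r+1$ or $(r+1)^2$ Hadamard blocks [1, Props. 1 and 2]. Apply Lemma 1 to each block with $k=K$.

**Lower bounds.** Fix a scheme as in the definition of $M_s(K)$. Consider a band with all $a_i\le r/4$, and let $k=2^\kappa\le K$. Then $\rho_\alpha-\kappa\ge r/4$. Let $X=B_\alpha^\top c$, where $c$ is the comb of Lemma 3. By (1), all measurements of $X$ outside band $\alpha$ vanish. If $X$ is $K$-sparse with probability at least $5/6$, then the scheme recovers it with probability at least $5/9$. Lemma 3 then gives
$$\mathbb E|\Omega\cap\mathcal T_\alpha|\ge kr/32. \tag{5}$$

For $s=0$, take $k>K/2$. In the 1-D and anisotropic cases, $X$ is always $K$-sparse. In the isotropic case, the same is true when $a_1=a_2$. Summing (5) over these bands gives $M_0(K)\gtrsim L^0K\log N$.

Now let $s$ be arbitrary and $K\ge216$. In a band covered by Prop. 1 with $\pi_\alpha\le K/216$, let $k$ be the largest power of two not exceeding $K/(6^{d+1}\pi_\alpha)$. Each support point of $c$ is uniform, so $\mathbb E\|\Psi_s^\top X\|_0\le K/6$. By Markov's inequality, (5) applies.

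The band $(1,1)$ alone gives the isotropic bound. For the other bases, we sum over the bands with all $a_i\le\min(r/4,\sqrt{K/216})$ and obtain
$$M_s(K)\gtrsim Kr\sum_\alpha\pi_\alpha^{-1}\gtrsim K\lambda^d\log N .$$

If $K<216$, it suffices to show $M_s(K)\gtrsim\log N$. There are at least $N/2$ atoms of the finest scale, and each measurement takes at most five values on them. The claim follows from Fano's inequality. ∎

### 4.5 Proof of Thm. 2

(i) Suppose that the conclusion fails in band $\alpha$. Then the selected rows annihilate some $c\ne0$ with $\|c\|_0\le2K/(6^d\pi_\alpha)$. Translating $c$ by $u\in\mathbb F_2^{\rho_\alpha}$ only changes signs in $H_{\rho_\alpha}c$, so these rows also annihilate every translate $c_u$. By Prop. 1, the signal $B_\alpha^\top c_u$ has average sparsity at most $2K$ over $u$. Some nonzero $2K$-sparse signal therefore has zero measurements. It is the difference of two $K$-sparse signals, which $\Omega$ cannot distinguish.

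(ii) Proceed through the bands in order. By Lemma 5, $c_\alpha-\operatorname{Pred}_\alpha(c)$ is $k_\alpha$-sparse, so its measurements determine it.

(iii) Use Lemma 2 with $k=k_\alpha$ and $\eta=0$ in each band with $k_\alpha\ge1$. Since $k_\alpha\lesssim K$, the count follows from (4). ∎

### 4.6 Proof of Thm. 3

Errors can grow by a constant factor at each prediction. We therefore restart the prediction in windows of bands, which are decoded independently.

**Windows.** Let $Q$ be a large absolute integer, fixed at the end. Split $[Q]^d$ into singletons. For $j\ge0$, split the shell $\{Q2^j<\max\alpha\le Q2^{j+1}\}$ into cubes of side $\min(2^j,T)$. Intersect these cubes with $[r+1]^d$, and cut them so that each side is either an interval in $[r]$ or the set $\{r+1\}$.

This yields $O(\log r+(r/T)^d)$ boxes, which we call windows. The longest side $\Delta$ of a window $W$ satisfies
$$\Delta\le T,\qquad\Delta\le1+|\alpha|/Q\quad\text{for all }\alpha\in W. \tag{6}$$

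**Sampling.** Let $A$ be the least element of $W$. For $\alpha\in W$, use the ballot of Prop. 2(i) with this $A$, and set
$$k_\alpha=\Big\lceil\frac{2\cdot30^dK}{\prod_i(a_i-A_i+1)}\Big\rceil .$$
Since $K\ge r^d$, we have $K/\Delta^d\le k_\alpha\lesssim K$ and $\sum_{\alpha\in W}k_\alpha\lesssim K\log^d(2T)$.

Choose the rows of Lemma 2 for sparsity $k_\alpha$ in each band. Their total number $M'$ obeys the bound in the theorem. Repeat the rows of band $\alpha$ the least number of times that makes their count $m_\alpha$ at least $2^{-|\alpha|/2}M'$. The new total is $M\asymp M'$, and
$$\eta_\alpha:=\sqrt{n_\alpha/m_\alpha}\;\varepsilon\lesssim2^{-|\alpha|/4}\sqrt{N^d/M}\;\varepsilon. \tag{7}$$

**Decoder.** Put $c_\alpha=B_\alpha x$. Within each window, treat the bands in order. Compute $\tilde c_\alpha=\operatorname{Pred}_\alpha(\hat c)$ from the earlier estimates $\hat c_\beta$. Estimate $c_\alpha-\tilde c_\alpha$ by the program of Lemma 2 with $\eta=\eta_\alpha$, and add $\tilde c_\alpha$ to obtain $\hat c_\alpha$. Return $\hat x=\sum_\alpha B_\alpha^\top\hat c_\alpha$.

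**Error in one window.** Write $x=x'+x''$, where $x'$ keeps the $K$ largest coefficients of $x$ in $\Psi_s$. Split $c=c'+c''$ accordingly, and put
$$\delta_\alpha=\|\hat c_\alpha-c'_\alpha\|_1,\qquad\xi_\alpha=\|c''_\alpha\|_1+\sqrt K\,\eta_\alpha,\qquad\Xi=\sum_{\alpha\in W}\xi_\alpha .$$
Below, sums over $\beta$ run over $\beta\in W$ with $\beta\le\alpha$ and $\beta\ne\alpha$.

The median is 1-Lipschitz for the maximum norm. The bound on $G_\beta$ in Prop. 2(i) therefore gives
$$\|\tilde c_\alpha-\operatorname{Pred}_\alpha(c')\|_1\le\sum_\beta2^{(|\alpha|-|\beta|)/2}\delta_\beta .$$
By Lemma 5, $c'_\alpha-\operatorname{Pred}_\alpha(c')$ is $k_\alpha$-sparse. Consequently,
$$\sigma_{k_\alpha}(c_\alpha-\tilde c_\alpha)_1\le\|c''_\alpha\|_1+\sum_\beta2^{(|\alpha|-|\beta|)/2}\delta_\beta. \tag{8}$$
The $\ell_1$ bound of Lemma 2 now yields
$$\delta_\alpha\le C_1\xi_\alpha+C_1\sum_\beta2^{(|\alpha|-|\beta|)/2}\delta_\beta .$$

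Fix an absolute $\theta\in(0,1/2)$ with $C_1\sum_{i\ge1}(i+1)(\sqrt2\,\theta)^i\le1/2$. Multiply the last inequality by $\theta^{|\alpha|-|A|}$ and sum over $W$. For each $\beta$, at most $i+1$ indices $\alpha\ge\beta$ have $|\alpha|-|\beta|=i$. The double sum is thus absorbed into the left-hand side, and
$$\sum_{\alpha\in W}\delta_\alpha\le2C_1\theta^{-d\Delta}\,\Xi .$$
Insert this into (8), and apply the $\ell_2$ bound of Lemma 2 with $k_\alpha\ge K/\Delta^d$. We obtain
$$\sum_{\alpha\in W}\|\hat c_\alpha-c_\alpha\|\le C_2^\Delta\,\Xi/\sqrt K,$$
where $C_2\ge2$ does not depend on $Q$.

**Conclusion.** Choose $Q$ so that $C_2^{1/Q}\le2^{1/8}$. Summing over the windows and using (6),
$$\|x-\hat x\|\le\frac{C_2^T}{\sqrt K}\sum_\alpha\|c''_\alpha\|_1+C_2\sum_\alpha2^{|\alpha|/8}\eta_\alpha .$$
The first sum is $O(\sigma_K(\Psi_s^\top x)_1)$ by Lemma 4(a). The second is $O(\sqrt{N^d/M}\,\varepsilon)$ by (7). ∎

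### 4.7 Proof of Prop. 3

The quantities $\|P_\Omega\Phi^\top\psi\|^2$ sum to $M$ over the $N^d$ atoms. Some atom therefore has $\varepsilon:=\|P_\Omega\Phi^\top\psi\|\le\sqrt{M/N^d}$. The data $y=0$ are consistent with both $\psi$ and $-\psi$ at this noise level, and one of them is recovered with error at least 1. Hence $\Gamma'\varepsilon\ge1$.

Now consider the 1-D or anisotropic basis, a band $\alpha\in[r]^d$, and an integer $T\ge1$. Expand a row of $B_\alpha$ in $\Psi_s$, and keep the atoms whose depths differ from $a_i$ by at most $T$ in each coordinate. By Lemma 4(a), this keeps at most $(9T)^d$ nonzero terms, and the discarded coefficients have $\ell_1$ norm at most $C_32^{-T/2}$. Fix $T\asymp\log\Gamma$ with $C_3\Gamma2^{-T/2}<1$.

Suppose that the rows selected in band $\alpha$ annihilate some $c\ne0$ with $\|c\|_0\le K/(9T)^d$. Then $x=B_\alpha^\top c$ has zero measurements, and
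$$\sigma_K(\Psi_s^\top x)_1\le C_32^{-T/2}\|c\|_1\le C_32^{-T/2}\sqrt K\,\|x\| .$$
By (2) for the zero signal, the decoder returns 0 when $y=0$ and $\varepsilon=0$. Applied to $x$, (2) then gives $\|x\|<\|x\|$, which is absurd.

Thus $\Omega$ resolves $K/(2(9T)^d)$ in band $\alpha$. If this number is at least 1, Lemma 3 gives $|\Omega\cap\mathcal T_\alpha|\gtrsim Kr/T^d$ whenever all $a_i\le r/4$. Summing over these bands proves the claim. Otherwise, $K\ge r^d$ forces $T\gtrsim r$, and the claim follows from the bound $M\gtrsim K\log N$ of Thm. 1. ∎

## 5 Discussion

The alignment that makes the Hadamard-Haar matrix block diagonal also forces us to pay for every band in full. A single fixed displacement lets the fine bands predict the coarse ones. It reduces the overhead to a power of $\log\log N$, or to a constant for the isotropic basis.

Local coherence does not detect this effect. For the 1-D and anisotropic bases and any $s$, (1) and Lemma 4(a) show that a pattern $\varphi$ in band $\alpha$ has $\|\Psi_s^\top\varphi\|_\infty\lesssim n_\alpha^{-1/2}$ and $\|\Psi_s^\top\varphi\|_1\lesssim n_\alpha^{1/2}$. Since $\|\varphi\|=1$, its local coherence is of order $n_\alpha^{-1/2}$, exactly as in the aligned system.

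Our results are asymptotic. We have not optimized the constants, and we make no claim about performance at practical resolutions. Two gaps also remain. The count in Thm. 2(iii) exceeds the lower bound by a factor $\log(2K)$, which is inherited from the single-block problem. The overhead in Thm. 3 exceeds $L^*$ by a factor $\log\log N$ for the 1-D and anisotropic bases, and by $(\log\log N)^3$ for the isotropic basis. We do not know whether robustness to noise requires these factors.
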